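# On the Support of Optimal Sources for Binary Noisy Duplication Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achievable rates of noisy duplication channels are usually computed with Markov sources. This paper shows that optimal sources must obey hard constraints. We consider binary inputs, i.i.d. non-constant durations with an exponential tail, and memoryless noise whose log-likelihood ratio is non-zero with exponential tails. This includes the binary symmetric channel with crossover probability $0<p<1/2$ and Bernoulli or geometric duplications with any $0<p_d<1$. We prove that, at large block length $m$, an optimal input distribution uses at most $2^{(1-\eta)m}$ words for some $\eta>0$. We also prove that every capacity-achieving stationary source has a positive fraction of bits that are determined by the past. A consequence is that Markov sources with transition probabilities at least $\delta>0$ fall short of capacity by a gap that does not vanish as their order grows. All three statements fail when the duration is constant.

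## I. Introduction

A noisy duplication channel repeats each input a random number of times and passes every copy through memoryless noise. It models the signal of a nanopore sequencer. McBain, Saunderson and Viterbo [1] proved that the information rate of an ergodic Markov source is achievable on this channel, and estimated such rates for the binary symmetric channel (BSC) with duplications. They noted that the optimal source need not be Markov, and left the optimisation of the source open. Almost sure versions of their results were later obtained for geometric durations and Gaussian noise [2].

Markov sources of growing order approach capacity for broad classes of synchronisation channels [3]–[6], but less is known about optimal sources. For rare deletions, a small perturbation of the $\mathsf{Ber}(1/2)$ source is optimal to high order [7]. Noiseless sticky channels reduce to memoryless channels on run lengths [8], and this has recently been used to find parameter ranges in which run-length constrained inputs are optimal [9], [10]. Noise destroys this reduction, and we know of no earlier result on the support of optimal sources in the noisy case.

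The main contribution of this paper is that, for the binary channels defined below, *any* amount of timing randomness forces hard constraints on the input. Optimal block distributions use an exponentially small fraction of all words (Theorem 2), in loose analogy with Smith's discreteness theorem [11]. Optimal stationary sources have bits that are functions of the past (Theorem 3). Hence the Markov rates of [1] cannot be brought to capacity by adding memory alone: some transition probabilities must tend to zero (Theorem 4).

### A. Noisy duplication channel

The input bits $X_1,\dots,X_m$ receive i.i.d. durations $K_i\in\{1,2,\dots\}$, independent of the input, with jump times $T_i=K_1+\dots+K_i$. Put $Z_t=X_i$ for $T_{i-1}<t\le T_i$. Given these variables, the samples $Y_t\sim P_{Z_t}$ are independent. The output is $Y=Y_1^{T_m}$, and the samples generated by $X_i$ form its *segment*. We assume the following throughout.

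- **(A1)** $K$ is not constant, and $\mathbb E[e^{\theta K}]<\infty$ for some $\theta>0$.
- **(A2)** $P_0\ne P_1$ are mutually absolutely continuous, and $|\log(dP_1/dP_0)|$ has a finite exponential moment under both laws.

Replacing each sample by its log-likelihood ratio does not change mutual information. We therefore take $Y_t$ to be real, with $dP_1/dP_0(y)=e^y$. The sum of $|Y_t|$ over one segment then has a finite exponential moment under either input. Let $c_0\ge1$ bound its $L^2$ norm under both.

Logarithms are natural, and $x^j$ denotes $j$ copies of the word $x$.

### B. Information rates

Revealing a jump time shows that $I(X_1^m;Y_1^{T_m})$ is sub-additive for a stationary source $\mathbb X$. So is its maximum $C_m$ over all input distributions. Define

$$I(\mathbb X)=\lim_{m\to\infty}\tfrac1m I(X_1^m;Y_1^{T_m}),\qquad C=\lim_{m\to\infty}\tfrac1m C_m .$$

The second limit is Dobrushin's capacity formula [3]. We call $\mathbb X$ *capacity-achieving* if $I(\mathbb X)=C$.

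The genie-aided markers of [1] show that i.i.d. blocks of length $d$, with a uniformly random phase, have rate at least

$$\tfrac1d\big[I(X_1^d;Y_1^{T_d})-H(T_d)\big].\tag{1}$$

Since $H(T_d)=O(\log d)$, we have $\sup_{\mathbb X}I(\mathbb X)=C$. By sub-additivity, $I$ is an infimum of continuous functions on the weakly compact set of stationary laws. It is therefore upper semicontinuous, and capacity-achieving sources exist.

Let $W_x$ be the output law of $x\in\{0,1\}^m$. An *output law* $Q$ is any mixture of these laws. Its log-density with respect to $W_{0^m}$ is

$$\phi_Q(y)=\log\mathbb E\Big[\exp\Big(\sum_t Z_ty_t\Big)\,\Big|\,T_m=|y|\Big],\tag{2}$$

where $|y|$ is the length of $y$. On strings of a given length, $\phi_Q$ is convex, $|\phi_Q(y)|\le\sum_t|y_t|$, and

$$\partial_t\phi_Q(y)=\mathbb P(Z_t=1\mid Y=y)\in[0,1].$$

Regularity of this kind was used for other purposes in [12]. Write $\phi_x$ when $Q=W_x$, and put

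$$\Phi_Q(x)=\mathbb E_{W_x}[\phi_Q(Y)],\qquad J(x)=D(W_x\|W_{0^m}).$$

Then

$$D_Q(x):=D(W_x\|Q)=J(x)-\Phi_Q(x).\tag{3}$$

**Lemma 1.** *(a) Split $x$ into words $x_1,\dots,x_k$, and let $\mathcal M$ be the vector of their output lengths. With $H_x$ denoting entropy under input $x$,*

$$J(x)=\sum_iJ(x_i)-H(\mathcal M\mid T_m)+H_x(\mathcal M\mid Y).\tag{4}$$

*In particular,*

$$\sum_i\big[J(x_i)-H(T_{|x_i|})\big]\le J(x)\le\sum_iJ(x_i).\tag{5}$$

*(b) If $x$ and $x'$ differ in $k$ positions, then*

$$D(W_x\|W_{x'})\le c_0k,\qquad|\Phi_Q(x)-\Phi_Q(x')|\le2c_0k,\qquad|J(x)-J(x')|\le3c_0k.$$

*Proof.* (a) The divergence between the laws of $(\mathcal M,Y)$ under $x$ and $0^m$ is $\sum_iJ(x_i)$. Under $0^m$, the law of $\mathcal M$ given $Y$ is its law given $T_m$. The chain rule gives (4).

(b) For the first bound, reveal the durations. For the second, couple the outputs so that they differ only in $k$ segments. For the third, use

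$$J(x)-J(x')=D(W_x\|W_{x'})+\Phi_{W_{x'}}(x)-\Phi_{W_{x'}}(x').\qquad\square$$

## II. Dominated inputs

An optimal input distribution with output law $Q$ can only use words that maximise $D_Q$. Since the optimal $Q$ is unknown, we construct words that fail to maximise $D_Q$ for *every* $Q$.

### A. An exchange of words

**Theorem 1 (Exchange inequality).** *Under (A1) and (A2), there is a word $v$ with the following property. For all $j\ge1$, all words $A,B$, and every output law $Q$ of block length $|Av^jB|$, some word $u$ of length $|v^j|$ satisfies*

$$J(u)-\Phi_Q(AuB)\ \ge\ J(v^j)-\Phi_Q(Av^jB)+3j.\tag{6}$$

Appendix B contains the proof. Its steps are as follows.

*Proof sketch.* We compare two ways of placing ones in a long run of zeros. The word $v$ has $n^2$ widely separated ones. A random word $U$ has a fixed number of pulses of length $\Theta(\log n)$, each in one of $n$ slots.

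- **Visibility when the input is known:** Timing jitter hides an isolated one, so $J(v)\le1$. Each pulse carries $\frac34\log n$ nats and loses only about $\frac12\log n$ to jitter, so $J(U)$ is large.
- **Cost of the isolated ones:** Let $\rho^*$ measure the posterior density of ones under $Q$ when zeros are sent. By convexity, $v$ raises $\Phi_Q$ by at least order $n^2\rho^*$.
- **Cost of the pulses:** Since $\frac34\log n<\log n$, the output of $U$ averaged over the slots resembles pure noise. Thus $U$ barely raises $\Phi_Q$ unless $\rho^*$ is large, and in that case $v$ raises it much more. $\square$

Hiding pulses by randomising their positions is an idea from covert communication [13]. The balance between pulse length and timing uncertainty appears in frame synchronisation [14]. Here we use the range between the two detection thresholds.

### B. Anchored words

Inequality (6) compares the two inputs as if a genie marked the ends of the middle word. We can remove the genie when the prefix $A$ locates its own end. Fix $v$, and put $\ell=|v|$ and $\epsilon_0=(5c_0\ell)^{-2}$.

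**Definition 1 (Anchored word).** A word $A$ is *$R$-anchored* if there is a map $\mathcal L$ from output strings to sets of at most $R$ integers such that

$$\mathbb P\big(T_{|A|}\in\mathcal L(Y)\big)\ge1-\epsilon_0$$

for every input that begins with $A$.

**Lemma 2.** *Suppose that $A$ is $R$-anchored and*

$$j\ge\log(R+1)+H(T_{j\ell}).\tag{7}$$

*Then for every $B$ and $Q$, some word $u$ of length $j\ell$ satisfies $D_Q(AuB)\ge D_Q(Av^jB)+1$.*

For fixed $R$, condition (7) holds for all large $j$ by Lemma A1.

*Proof.* Take $u$ from Theorem 1, and put $x=Av^jB$ and $x'=AuB$. Couple their outputs $Y,Y'$ with the same durations and the same samples for $A$ and $B$. Let $\mathcal M$ hold the output lengths of the three parts, and set

$$\iota=-\log\mathbb P_x(\mathcal M\mid Y),\qquad\iota'=-\log\mathbb P_{x'}(\mathcal M\mid Y').$$

By (3), (4) and (6),

$$D_Q(x')-D_Q(x)\ge3j-\mathbb E[\iota-\iota'].\tag{8}$$

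Let $\mathcal G=\{T_{|A|}\in\mathcal L(Y)\}$. Split $\iota$ by the chain rule into two non-negative terms, one for $T_{|A|}$ and one for the middle length. Since $|\mathcal L(Y)|\le R$ and $\iota'\ge0$,

$$\mathbb E[(\iota-\iota')\mathbf 1_{\mathcal G}]\le\log(R+1)+H(T_{j\ell})\le j.$$

To handle $\mathcal G^c$, let $Y_{\rm mid},Y'_{\rm mid}$ be the middle outputs, and let $\Sigma,\Sigma'$ be the sums of the absolute values of their samples. Bayes' rule gives

$$\iota-\iota'=[\phi_x(Y)-\phi_{x'}(Y)]+[\phi_{x'}(Y)-\phi_{x'}(Y')]+[\phi_u(Y'_{\rm mid})-\phi_{v^j}(Y_{\rm mid})].$$

Each of the last two brackets is at most $\Sigma+\Sigma'$. If $Z,Z'$ are the duplicated inputs, then (2) and Jensen's inequality give

$$\phi_x(Y)-\phi_{x'}(Y)=-\log\mathbb E\big[e^{\sum_t(Z'_t-Z_t)Y_t}\,\big|\,Y\big]\le\mathbb E[\Sigma\mid Y].$$

Hence $\iota-\iota'$ is bounded above by a variable of $L^2$ norm at most $5c_0j\ell$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $5c_0j\ell\sqrt{\epsilon_0}=j$. The right side of (8) is therefore at least $j\ge1$. $\square$

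The next lemma needs no mixing assumption, which matters because none is known for optimal sources. Its counting step resembles the recurrence-time bounds of [15].

**Lemma 3 (Typical prefixes are anchored).** *Let $\mathbb X$ be stationary and ergodic with $I(\mathbb X)>0$. For every $\epsilon>0$ there is an $R$ such that, for all $n$, the word $X_1^n$ is $R$-anchored with probability at least $1-\epsilon$.*

*Proof.* Let $h$ be the entropy rate of $\mathbb X$, and put $\gamma=I(\mathbb X)/4$. Fix $d$ such that

$$\tfrac1d\big[H(X_1^d\mid Y_1^{T_d})+H(T_d)\big]<h-3\gamma.\tag{9}$$

This is possible because the left side tends to $h-I(\mathbb X)$.

Extend the inputs and their segments to a two-sided stationary process. It is ergodic, being a factor of the product of an ergodic process and an i.i.d. process. Put $G_k=X_{-k+1}^0$. The empty word is trivially anchored, so consider $A=G_n$ with $n\ge1$, and let $Y_A$ be its output.

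For $k\ge d$, let $q_k(\cdot\mid y)$ be the law of the following guess of the last $k$ input bits from a string $y$.

1. Choose $r$ uniformly from $\{0,\dots,d-1\}$.
2. Working backwards from the end of $y$, cut off one piece with length distributed as $T_r$, then $\lfloor k/d\rfloor-1$ pieces with lengths distributed as $T_d$. All lengths are independent.
3. Use the latter pieces to guess the $d$-blocks preceding the last $r$ bits, sampling each from the posterior law of $X_1^d$ given its output.
4. Guess the remaining bits, fewer than $2d$, uniformly. If $y$ is too short, guess all bits uniformly.

For the $d$-block ending at $-i$, let $f_i\ge0$ be the sum of its negative log-posterior given its own output and the negative log-probability of its output length. One residue class modulo $d$ carries at most a fraction $1/d$ of $\sum_{0\le i<k}f_i$. Keeping only that phase and the correct cuts gives

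$$q_k(G_k\mid Y_A)\ge\xi\exp\Big(-\frac1d\sum_{0\le i<k}f_i\Big),\qquad d\le k\le n,$$

where the random variable $\xi>0$ does not depend on $k$ or $n$. By (9) and Birkhoff's theorem, almost surely, for all large $k$,

$$\xi\exp\Big(-\frac1d\sum_{0\le i<k}f_i\Big)\ge e^{-k(h-2\gamma)},\qquad\mathbb P(G_k\mid X_{-\infty}^{-k})\le e^{-k(h-\gamma)}.\tag{10}$$

For $k_0\ge d$, let $\mathcal E$ be the event that (10) holds for all $k\ge k_0$.

Now send $A$ followed by any word. Call $t\ge1$ *plausible* if

$$q_k(G_k\mid Y_1^t)\ge e^{-k(h-2\gamma)}\quad\text{for all }k_0\le k\le n.$$

The least plausible time $\tau$ is a function of $A$ and the output. On $\mathcal E$, the true end $|Y_A|$ is plausible.

Fix $k_0\le k<n$ and condition on all inputs and segments with index at most $-k$. This determines $Y_1^t$ for each $t$ in the segment of $X_{-k}$, while $G_k$ has law $\mathbb P(\cdot\mid X_{-\infty}^{-k})$. For each such $t$, at most $e^{k(h-2\gamma)}$ words pass the test at scale $k$. By (10), the probability that $\mathcal E$ holds and this segment contains a plausible time is at most $\mathbb E[K]e^{-\gamma k}$.

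Consequently $|Y_A|\in\{\tau,\dots,\tau+R-1\}$ for every continuation, outside an event of probability at most

$$\mathbb P(\mathcal E^c)+\mathbb E[K]\sum_{k\ge k_0}e^{-\gamma k}+\mathbb P(T_{k_0}>R).$$

Choose $k_0$ and then $R$ to make this at most $\epsilon\epsilon_0$. Markov's inequality over $A$ completes the proof. $\square$

## III. Capacity-achieving sources

Given $R$ and $j$ satisfying (7), divide an input word $x$ into consecutive blocks of length $L=j\ell$ and a remainder. Call a block *improvable* if it equals $v^j$ and the prefix before it is $R$-anchored. Let $\nu(x)$ count the improvable blocks. Lemma 2 can be applied to them from right to left, since each exchange leaves the earlier prefixes unchanged.

### A. Finite block lengths

**Theorem 2 (Exponentially small support).** *Under (A1) and (A2), there are $\eta>0$ and $m_0$ such that, for $m\ge m_0$, every input distribution attaining $C_m$ is supported on at most $2^{(1-\eta)m}$ words. None of these words contains $v^{\lceil\log m\rceil}$.*

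*Proof.* Let $Q$ be the optimal output law. The Kuhn–Tucker conditions state that $D_Q(x)\le C_m$ for all $x$, with equality on the support [16]. Exchanging all improvable blocks therefore gives

$$D_Q(x)\le C_m-\nu(x)\quad\text{for every }x.$$

The $\mathsf{Ber}(1/2)$ source has positive rate by Lemma A3. Apply Lemma 3 to it with $\epsilon=1/2$ to choose $R$, and then choose $j$ satisfying (7). For uniform $X\in\{0,1\}^m$ and large $m$,

$$C_m-\mathbb E[D_Q(X)]\ge\mathbb E[\nu(X)]\ge\lfloor m/L\rfloor2^{-L-1}\ge cm$$

with $c>0$. By Lemma 1(b), changing one bit changes $D_Q$ by at most $5c_0$. McDiarmid's inequality [17] gives

$$\mathbb P\big(D_Q(X)=C_m\big)\le\exp\big(-2c^2m/(25c_0^2)\big),$$

which proves the first claim.

By Chebyshev's inequality, every word of length at most $m$ is $R'$-anchored with $R'=O(\sqrt m)$. For large $m$, condition (7) holds with $R'$ and $j=\lceil\log m\rceil$. The second claim follows from Lemma 2. $\square$

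### B. Stationary sources

**Theorem 3 (Forbidden continuations).** *Under (A1) and (A2), let $\mathbb X$ be any capacity-achieving stationary source. For almost every past there is a $j$ such that*

$$\mathbb P(X_1^{j\ell}=v^j\mid X_{-\infty}^0)=0.\tag{11}$$

*In particular, $\mathbb P(X_1=1\mid X_{-\infty}^0)\in\{0,1\}$ with positive probability.*

*Proof.* We first show that, for $R$ and $j$ satisfying (7), there is a constant $\kappa_j>0$ such that every random input $X\in\{0,1\}^m$ satisfies

$$C_m-I(X;Y)\ge\kappa_j\,\mathbb E[\nu(X)].\tag{12}$$

Let $Q$ be the output law of $X$. Visit its improvable blocks from right to left. At each, toss an independent coin, and with probability $\epsilon$ make the exchange that Lemma 2 supplies for the current word. Let $X'$ be the result, with output law $Q'$. Then

$$C_m\ge\mathbb E[D_Q(X')]-D(Q'\|Q)\ge I(X;Y)+\epsilon\,\mathbb E[\nu(X)]-D(Q'\|Q).$$

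To bound the last term, reveal $X$ and the block boundaries, and apply the chain rule from right to left. Given the previous coins and block outputs, an improvable block has output law $(1-\epsilon)W_{v^j}+\epsilon W_u$ for some $u$. Other blocks are unchanged. By convexity, hiding the coins can only lower the divergence. Hence

$$\begin{aligned}D(Q'\|Q)&\le\mathbb E[\nu(X)]\max_uD\big((1-\epsilon)W_{v^j}+\epsilon W_u\,\big\|\,W_{v^j}\big)\\&\le\epsilon\,\mathbb E[\nu(X)]\max_u\mathbb E_{W_u}\log\Big(1+\epsilon\frac{dW_u}{dW_{v^j}}\Big).\end{aligned}$$

The second line uses that the $W_{v^j}$ component of the mixture contributes at most zero, by Jensen's inequality. There are finitely many $u$, each with $D(W_u\|W_{v^j})<\infty$. By dominated convergence, the last maximum is at most $1/2$ for small $\epsilon$. This proves (12).

Now let $\mathbb X$ be ergodic and capacity-achieving. Its rate is positive by Lemma A3. Suppose that, on a set of pasts of probability $\beta>0$, the left side of (11) is positive for all $j$. Choose $R$ from Lemma 3 with $\epsilon=\beta/4$, and choose $j$ satisfying (7). For some $\theta>0$, the left side of (11) is at least $\theta$ with probability at least $\beta/2$. By stationarity, each block is improvable with probability at least $\theta\beta/4$. Letting $m\to\infty$ in (12) gives

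$$C-I(\mathbb X)\ge\frac{\kappa_j\theta\beta}{4L}>0,$$

a contradiction.

For a general stationary source, let $V$ be its ergodic component. The ergodic decomposition of entropy rate [18] gives $I(V;X_1^m)=o(m)$. Also,

$$I(X_1^m;Y)\le I(X_1^m;Y\mid V)+I(V;X_1^m).$$

Thus $I(\mathbb X)=C$ forces almost every component to have rate $C$. The past determines $V$, so (11) follows from the ergodic case.

Finally, suppose that $0<\mathbb P(X_1=1\mid X_{-\infty}^0)<1$ almost surely. By stationarity and induction on length, every word would then have positive conditional probability almost surely. This contradicts (11). $\square$

### C. Markov-constrained channel capacity

For $0<\delta\le1/2$, let $C^{(\delta)}$ be the supremum of $I(\mathbb X)$ over stationary sources with

$$\delta\le\mathbb P(X_1=1\mid X_{-\infty}^0)\le1-\delta\quad\text{almost surely.}$$

This class contains every stationary Markov source, of any order, in which each next bit has probability at least $\delta$.

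**Theorem 4.** *Under (A1) and (A2), for every $0<\delta\le1/2$,*

$$0<C-C^{(\delta)}\le6c_0\delta.$$

*Proof.* The class is defined by the inequalities $\mathbb P(X_1^{k+1}=wa)\ge\delta\,\mathbb P(X_1^k=w)$ for all words $w$ and bits $a$, so it is weakly compact. By upper semicontinuity, some source in the class attains $C^{(\delta)}$. By Theorem 3, that source is not capacity-achieving.

For the upper bound, flip each bit of a capacity-achieving source independently with probability $\delta$. The result belongs to the class. Let $X,X'$ be the two inputs of length $m$, with output laws $Q,Q'$. We have $I(X;Y)=\mathbb E[J(X)]-D(Q\|W_{0^m})$, and likewise for $X'$. By Lemma 1(b), the first term changes by at most $3c_0\delta m$. By the same lemma and convexity,

$$D(Q'\|W_{0^m})-D(Q\|W_{0^m})=D(Q'\|Q)+\mathbb E[\Phi_Q(X')-\Phi_Q(X)]\le3c_0\delta m.\qquad\square$$

### D. BSC with Bernoulli and geometric duplications

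Both channels evaluated in [1] satisfy (A1) and (A2) whenever $0<p<1/2$ and $0<p_d<1$. The same is true with binary signalling in Gaussian noise in place of the BSC.

The requirement that $K$ be non-constant cannot be removed. With constant $K$ the channel is memoryless, and an i.i.d. source of full support is optimal at every block length. For the BSC with Bernoulli duplications and $0<p<1/2$, the support bound, the forbidden continuations and the strict gap therefore hold exactly when $p_d\notin\{0,1\}$.

## IV. Conclusion

This paper showed that, under (A1) and (A2), optimal binary sources for noisy duplication channels obey hard constraints. Any sequence of Markov sources whose rates approach capacity must have its smallest transition probability tend to zero.

The constants from our construction are extremely small, and the gap in Theorem 4 is not quantified from below. We have not shown that one fixed word is forbidden after *all* pasts, nor decided whether a Markov source with forbidden transitions can attain $C$. Finding the shortest constraints would be useful for the design of sources and codes.

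## Appendix A: Preliminary lemmas

Let $g$ be the greatest common divisor of the differences between possible values of $K$.

**Lemma A1.** *There is a constant $c$ such that, for $n\ge1$ and every multiple $i\ge0$ of $g$,*

$$H(T_n)\le\tfrac12\log n+c,\qquad\max_t\mathbb P(T_n=t)\le\frac c{\sqrt n},\qquad d_{\rm TV}(T_n,T_{n+i})\le\frac{ci}{\sqrt n}.$$

*Proof.* The first bound follows from $H(T_n)\le\frac12\log\big(2\pi e(\operatorname{Var}T_n+\frac1{12})\big)$.

Some $T_{n_0}$ has two atoms at distance $g$, so its law contains a fair choice between them as a mixture component. Thus $T_n$ is a mixture of translates of $g\cdot\mathsf{Bin}(M,1/2)$, where $M$ is binomial with mean of order $n$. It follows that

$$d_{\rm TV}(T_n,T_n+g)\le\mathbb E[(M+1)^{-1/2}]=O(n^{-1/2}).$$

Comparing the two distribution functions bounds each atom. For the last bound, condition on the sum of the $i$ extra durations, which is a multiple of $g$, and use the triangle inequality. $\square$

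**Lemma A2.** *There is an $\alpha>0$ such that $J(0^s10^s)=O(s^{-\alpha})$.*

*Proof.* Let $S,K,S'$ be the output lengths of the three parts. Reveal

$$V=(K,\ S+S',\ S\bmod K),$$

which can only increase the divergence. Given $V$, the possible segments $(t,t+K]$ of the middle bit are disjoint. The likelihood ratio against the zero input is $\sum_t\pi_t\Lambda_t$, where

$$\pi_t=\mathbb P(S=t\mid V),\qquad\Lambda_t=\exp(Y_{t+1}+\dots+Y_{t+K}).$$

Given $V$ and $S$, the variables $\Lambda_t$ for the other candidates have mean one and are independent of $\Lambda_S$. For $0<\beta<1$, Jensen's inequality, the bound $\log(1+z)\le z^\beta/\beta$ and Hölder's inequality give

$$J(0^s10^s)\le\mathbb E\log(1+\pi_S\Lambda_S)\le\beta^{-1}(\mathbb E\pi_S)^\beta\big(\mathbb E\Lambda_S^{\beta/(1-\beta)}\big)^{1-\beta}.$$

For small $\beta$, the last factor is finite and does not depend on $s$. Moreover,

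$$\mathbb E\pi_S\le\sum_{\omega}\max_t\mathbb P(V=\omega,\,S=t).$$

Values with $|S+S'-2s\mathbb E[K]|>s^{2/3}$ contribute $O(s^{-1/3})$ by Chebyshev's inequality. For each value $k$ of $K$, there are at most $k(2s^{2/3}+1)$ other values $\omega$. Each contributes at most $\mathbb P(K=k)c^2/s$ by Lemma A1. Hence $\mathbb E\pi_S=O(s^{-1/3})$, and we can take $\alpha=\beta/3$. $\square$

**Lemma A3.** *The $\mathsf{Ber}(1/2)$ source has positive information rate. In particular, $C>0$.*

*Proof.* We correlate block sums, as in the alignment test of [19]. Divide $d=k^3$ inputs into $k$ blocks of length $k^2$, and let $\bar y$ be the mean of $(P_0+P_1)/2$. Define three sums for block $i$:

- $\xi_i$ is the sum of $(X_l-\frac12)/k$ over its inputs;
- $\zeta_i^*$ is the sum of $(Y_t-\bar y)/k$ over its samples;
- $\zeta_i$ is the sum of $(Y_t-\bar y)/k$ over $t\le T_d$ with $(i-1)k^2\mathbb E[K]<t\le ik^2\mathbb E[K]$.

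The index sets of $\zeta_i$ and $\zeta_i^*$ differ in $N_i$ places, where $\mathbb E[N_i]=O(k^{3/2})$. Given the durations, the contributions of different segments are independent and centred. The conditional variance of $\zeta_i-\zeta_i^*$ is therefore $O(k^{-2}N_i\max_{l\le d}K_l)$. By (A1), this tends to zero in probability, uniformly in $i$.

By the central limit theorem, $(\xi_i,\zeta_i^*)$ tends to a centred Gaussian pair. Its covariance is positive because $P_1$ has a larger mean than $P_0$. Thus the signs of $\xi_i$ and $\zeta_i$ have mutual information at least some $c>0$, for all $i$ and large $k$. Since the $\xi_i$ are independent,

$$I(X_1^d;Y_1^{T_d})\ge\sum_iI(\xi_i;\zeta_i)\ge ck>H(T_d)$$

for large $k$. Now apply (1). $\square$

## Appendix B: Proof of Theorem 1

**Construction of the two words.** Fix an integer $a>2/\alpha$, with $\alpha$ from Lemma A2. Put $b=8a+40$ and $\Delta=\mathbb E[K]D(P_1\|P_0)$. For a large integer $n$, let

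$$s=gn^a,\qquad N=n^{2a+8},\qquad r=\Big\lceil\frac{3\log n}{4\Delta}\Big\rceil,$$

and define

$$v=0^N(0^s10^s)^{n^2}0^N,\qquad\ell=|v|.$$

Call the central $n^2(2s+1)$ positions the *window*. Divide its first $bnr$ positions into $b$ frames, each with $n$ slots of length $r$. The random word $U\in\{0,1\}^\ell$ is $1^r$ on one slot of each frame, chosen independently and uniformly, and is zero elsewhere.

All estimates below are for $n\to\infty$ and are uniform in $A,B,Q$ and $j$.

**Visibility when the input is known.** By (5) and Lemma A2, for large $n$,

$$J(v^j)\le jn^2J(0^s10^s)\le j.\tag{13}$$

Each value of $U$ splits into $b$ pulses with $J(1^r)=r\Delta$, at most $b-1$ zero words of length at most $2nr$, and two zero words of length at most $\ell\le3N$. By (5) and Lemma A1, any $j$ values $U_1,\dots,U_j$ satisfy

$$J(U_1\cdots U_j)\ge j\Big(\frac{3b}4-\frac b2-(2a+8)-o(1)\Big)\log n=j(2-o(1))\log n.\tag{14}$$

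**Cost of the isolated ones.** For $z\in\{0,1\}^\ell$, put

$$\Gamma(z)=\Phi_Q(AzB)-\Phi_Q(A0^\ell B).$$

Since $dP_1/dP_0$ is increasing, there are i.i.d. pairs $Y_t^-\le Y_t^+$ with marginals $P_0$ and $P_1$. Generate the output $Y^z$ of each $AzB$ from these pairs and common durations, and write $Y^0$ when $z=0^\ell$. Let $\mathcal T(z)$ be the set of sample indices generated by the ones of $z$. Convexity gives

$$\sum_{t\in\mathcal T(z)}(Y_t^+-Y_t^-)\,\partial_t\phi_Q(Y^0)\ \le\ \phi_Q(Y^z)-\phi_Q(Y^0)\ \le\sum_{t\in\mathcal T(z)}(Y_t^+-Y_t^-)\,\partial_t\phi_Q(Y^z).\tag{15}$$

In particular, $\Gamma(z)\ge0$.

For position $i$ of the middle word, let $\rho_i$ be the expected sum of $\partial_t\phi_Q(Y^0)$ over its segment. Let $\rho^*$ be the maximum of $\rho_i$ over the window.

With all coordinates except $y_t$ fixed, (2) shows that, for some $\pi\in[0,1]$,

$$\pi\min(1,e^{y_t})\le\partial_t\phi_Q(y)=\frac{\pi e^{y_t}}{1-\pi+\pi e^{y_t}}\le\pi\max(1,e^{y_t}).$$

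The right side has $P_0$-mean at most $2\pi$. Condition on the durations and the other samples in each term on the left of (15). This gives

$$\Gamma(v)\ge c_1\sum_{i:\,v_i=1}\rho_i,\qquad c_1=\tfrac12\mathbb E\big[(Y_1^+-Y_1^-)\min(1,e^{Y_1^-})\big]>0.$$

Given their number, the middle samples of $Y^0$ are i.i.d. Therefore

$$\rho_i=\mathbb E\big[F(T_{i-1},K,T'_{\ell-i})\big],$$

where the three arguments are independent, $T'$ is a copy of $T$, and the function $0\le F(t,k,t')\le k$ does not depend on $i$. In the window, both $i-1$ and $\ell-i$ are at least $N$. For window positions $i\equiv i'\pmod g$, Lemma A1 gives

$$|\rho_i-\rho_{i'}|=O\big(n^{a+2}/\sqrt N\big)=O(n^{-2}).$$

The ones of $v$ have spacing $2s+1\equiv1\pmod g$, so each residue class contains at least $\lfloor n^2/g\rfloor$ of them. Hence

$$\Gamma(v)\ge c_1\lfloor n^2/g\rfloor\rho^*-O(1).\tag{16}$$

**Cost of the pulses.** Consider the joint law of the durations and the output. Let $\epsilon_n$ be the total variation distance between this law under $AUB$, averaged over $U$, and under $A0^\ell B$.

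The likelihood ratio is a product of $b$ independent factors of the form $\frac1n\sum_{i=1}^n\Lambda_i$, where $\log\Lambda_i$ is the sum of the samples of slot $i$. Under the zero input, the $\Lambda_i$ are i.i.d. with mean one. When a slot contains ones, $r^{-1}\log\Lambda_i\to\Delta$ in probability. A change of measure gives

$$\mathbb E_{0^r}\big[\Lambda_1\mathbf 1\{\Lambda_1>n^{7/8}\}\big]=\mathbb P_{1^r}\big(\log\Lambda_1>\tfrac78\log n\big)\to0.$$

The average of the variables $\Lambda_i\mathbf 1\{\Lambda_i\le n^{7/8}\}$ has variance at most $n^{-1/8}$. Each factor therefore tends to one in $L^1$. Since $b$ is fixed, $\epsilon_n\to0$.

Let $F^*\in[0,1]$ be the maximum of $\partial_t\phi_Q$ over the samples generated by the frames. It is a function of the durations and the output. Its mean is at most $bnr\rho^*$ under $A0^\ell B$, and so at most $bnr\rho^*+\epsilon_n$ under $AUB$.

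The sum of $Y_t^+-Y_t^-$ over $\mathcal T(U)$ has $L^2$ norm at most $2c_0br$. The right side of (15) and Cauchy–Schwarz now give

$$\mathbb E[\Gamma(U)]\le2c_0br\min\big\{1,\sqrt{bnr\rho^*+\epsilon_n}\big\}.\tag{17}$$

**Combining the estimates.** If $\rho^*\le n^{-3/2}$, then the bound (17) is $o(\log n)$, while $\Gamma(v)\ge0$. If $\rho^*>n^{-3/2}$, then the bound (16) is at least of order $\sqrt n$, while (17) is $O(\log n)$. In both cases,

$$\mathbb E[\Phi_Q(AUB)]\le\Phi_Q(AvB)+o(\log n).$$

This is uniform in $A$ and $B$, so we may replace the $j$ copies of $v$ one at a time by independent copies $U_1,\dots,U_j$ of $U$. Together with (13) and (14), this yields

$$\mathbb E\big[J(U_1\cdots U_j)-\Phi_Q(AU_1\cdots U_jB)\big]\ge J(v^j)-\Phi_Q(Av^jB)+j(2-o(1))\log n.$$

Fix $n$ so large that the last term is at least $3j$. Some value $u$ of $U_1\cdots U_j$ then satisfies (6). $\square$
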